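\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{On the spectra of real symmetric matrices with entries in a fixed interval.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a real symmetric $n\times n$ matrix with entries in $[-1,1]$ satisfy $|\sum\lambda_i|\le n$ and $\sum\lambda_i^2\le n^2$. We prove a converse. For fixed $\eps>0$ and large $n$, every real list which satisfies both inequalities with a factor $1-\eps$ to spare, and whose members have modulus at most $n^{3/4}/\log^8n$, is exactly the spectrum of such a matrix. This is false with $n^{3/4}$ in place of $n^{3/4}/\log^8n$. For a general interval $[a,b]$ we prove a version in which one eigenvalue is near $(a+b)n/2$. As applications, we find the asymptotic maximum of $\lambda_i-\lambda_{n+1-j}$ for $i,j\to\infty$, $i+j\le n$, and we solve asymptotically X. Zhan's problem of maximizing $\lambda_j$ for $j\to\infty$, $n-j\ge\sqrt n\log^{17}n$.
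\end{abstract}

\section{Introduction}
Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. Its spread, introduced by Mirsky \cite{Mir}, is the case $i=j=1$ of
\begin{equation}\tag{1}
s_{i,j}(A)=\lambda_i(A)-\lambda_{n+1-j}(A),\qquad i+j\le n.
\end{equation}
We write $S_n[a,b]$ for the set of symmetric $n\times n$ matrices with entries in $[a,b]$, $\|\cdot\|_F$ for the Frobenius norm and $J$ for the all-ones matrix. Lists of eigenvalues are not assumed to be ordered. The spectrum of every $A\in S_n[-1,1]$ satisfies
\begin{equation}\tag{2}
\Big|\sum\lambda_i\Big|\le n,\qquad \Big(\sum\lambda_i^2\Big)^{1/2}\le n .
\end{equation}

Zhan \cite{Zhan} determined the range of $\lambda_1$ and $\lambda_n$ on $S_n[a,b]$, and asked for the extreme values of the spread and of the other eigenvalues. The spread was studied further in \cite{FaXi}, \cite{BRTU} and \cite{Cal}, and Biborski \cite{Bib} proved that only extreme points of $S_n[a,b]$ can maximize it. The other eigenvalues have been studied mainly for graphs. Nikiforov \cite{Nik} showed that the supremum of $\lambda_j/n$ over all graphs is $(1+o(1))/(2\sqrt j)$; see \cite{STW} for recent upper bounds and \cite{Lu} for singular values. Brooks, Linz and Lu \cite{BLL} bounded the quantities (1) by means of the Frobenius norm and showed that symmetric Hadamard matrices give equality for certain pairs $i=j+1$. Each of these problems concerns one projection of the set of all spectra of $S_n[a,b]$.

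In this paper we study that set itself, and ask when the conditions (2) are sufficient. \textbf{Theorem 8} gives, in particular, the following answer.

\begin{quote}
\textit{Let $\eps>0$ and $n\ge n_0(\eps)$. Suppose that real numbers $\lambda_1,\dots,\lambda_n$ satisfy (2) with $(1-\eps)n$ in place of $n$, and that $|\lambda_i|\le n^{3/4}/\log^8n$ for all $i$. Then they form the spectrum of a matrix from $S_n[-1,1]$.}
\end{quote}

The exponent $3/4$ is optimal (\textit{Example 1}). When the second inequality in (2) is nearly an equality, the matrix must be close to an extreme point of $S_n[-1,1]$. Thus the problem is to conjugate an arbitrary diagonal matrix into a \emph{flat} one, whose largest entry is asymptotically equal to the quadratic mean of its entries. This is an asymptotic form of the apportionment problem of \cite{CCGH}, and a matrix analogue of Kahane's ultraflat polynomials \cite{Kah}. The closest results known to us concern special spectra: equiangular and nearly equiangular tight frames with particular parameters (see \cite{FMT}, \cite{FJM}), and the flat orthogonal matrices of all large orders due to Alexeev, Jasper and Mixon \cite{AJM}.

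In Section 2 we construct functions with flat Fourier transforms, starting from the bent function constructions of Dillon \cite{Dil} and McFarland \cite{McF}. In Section 3 we turn them into matrices with the help of the Gauss sums behind Kerdock codes \cite{CCKS}. Section 4 contains the result for $S_n[a,b]$, and in the last section we apply it to the problems of \cite{Zhan} and \cite{BLL}.

\section{Flat functions on binary vector spaces.}
By a \emph{space} we mean $\F_2^d$ with its dot product. The Fourier coefficients of a function on a space $U$ are $\hat f(\xi)=|U|^{-1}\sum_u f(u)(-1)^{\xi\cdot u}$. A \emph{paired space} is a product $V=U\times U$, with elements $v=(u,u')$. The \emph{twisted transform} of a scalar or matrix valued function on $V$ is
$$\tilde g(\zeta)=|V|^{-1/2}\sum_{v\in V}(-1)^{u\cdot u'+\zeta\cdot v}g(v).$$
It preserves the sum of squares. A product of paired spaces is paired, and the transform can be taken in one factor at a time. Summation over $u'$ gives
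\begin{equation}\tag{3}
|U|^{-1}\sum_{u,u'}(-1)^{u\cdot u'+\xi\cdot u+\xi'\cdot u'}g(u)=(-1)^{\xi\cdot\xi'}g(\xi').
\end{equation}
We say that this sum \emph{freezes} $u$. A quadratic form $q$ on $U$ is \emph{nondegenerate} if all Fourier coefficients of $(-1)^q$ have modulus $|U|^{-1/2}$. By (3), such forms exist in every even dimension.

Quadratic forms only produce coefficients whose moduli are powers of $2$ or zero. The first lemma removes this restriction.

\begin{lemma}
Let $\alpha_0,\eps>0$. There are spaces $X,Y$, a function $f$ on $X\times Y$, a nonempty set $\Sigma\subset Y$ and a number $\alpha\in\alpha_02^{\mathbb Z}$ such that
$$\hat f(\xi,\eta)=0\ \text{ for }\eta\notin\Sigma,\qquad \frac{\alpha}{1+\eps}\le|\hat f(\xi,\eta)|\le\alpha\ \text{ for }\eta\in\Sigma.$$
One can choose $f$ to be of either of the following types:

(i) $f$ takes only the values $\pm1$;

(ii) $f(x,y)=1_E(x,y)(-1)^{q(x)+\ell(x)\cdot y}$, where $E\subset X\times Y$, $q$ is a quadratic form and $\ell:X\to Y$ is linear.
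\end{lemma}

\begin{proof}
Let $s$ be a power of $2$, and let $E_0\subset\F_s^2$ be the union of $N=\lfloor s/3\rfloor$ lines through the origin, with the origin removed. A nontrivial character is trivial on exactly one line through the origin, so the Fourier coefficients of $1_{E_0}$ are $N(s-1)/s^2$, $(s-N)/s^2$ and $-N/s^2$. As $s\to\infty$, each has modulus $\frac13+o(1)$ times a power of $2$. The same holds for $1-2\cdot1_{E_0}$. Since $\log_23$ is irrational, a suitable tensor power of either function, with $s$ large, is a function $F$ on a space $\Gamma$ such that
$$\alpha_02^{-j(S)}/(1+\eps)\le|\hat F(S)|\le\alpha_02^{-j(S)},\qquad j(S)\in\mathbb Z,\quad S\in\Gamma .$$

Take a large integer $m$. For each $T\in\Gamma$, let $K_T$ be the field with $4^{m+j(T)}$ elements, $\kappa_T:\Gamma\to K_T$ a linear injection and $q_T$ a nondegenerate form on $K_T$. For $x,z\in X=\prod_TK_T$ put
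$$Q_S(x,z)=\sum_{T\in\Gamma}\Big(\tr\big(\kappa_T(S+T)x_Tz_T\big)+q_T(x_T)\Big),$$
where $\tr$ is the trace to $\F_2$. This is affine in $S$, so $Q_S=Q_0+S\cdot\Psi$ for some $\Psi:X\times X\to\Gamma$. For $y=(\sigma,z)\in Y=\Gamma\times X$ define
$$f(x,y)=(-1)^{Q_0(x,z)}F(\sigma+\Psi(x,z))=\sum_S\hat F(S)(-1)^{S\cdot\sigma+Q_S(x,z)}.$$
It is of type (i) or (ii), according to the choice of $F$.

Consider the term with index $S$. By (3), its factor with index $T\ne S$ has all Fourier coefficients of modulus $|K_T|^{-1}$. The coefficients of the factor with $T=S$ have modulus $|K_S|^{-1/2}$ if the frequency of $z_S$ is zero, and vanish otherwise. Different terms have different frequencies in $\sigma$. The lemma follows with $\alpha=\alpha_02^m/|X|$.
\end{proof}

We will use the following \emph{packing} of a nonempty set $\Sigma\subset Y$. The sets
$$\{(\eta_1,\dots,\eta_{i-1})\}\times\Sigma\times\{(\eta_{i+1},\dots,\eta_t)\},\qquad 1\le i\le t,\quad \eta_1,\dots,\eta_{i-1}\notin\Sigma,$$
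are disjoint and cover all but a fraction $(1-|\Sigma|/|Y|)^t$ of $Y^t$. Each is the image of $\Sigma$ under an injection $\iota(\eta)=\pi^{T}\eta+\eta_0$, where $\pi:Y^t\to Y$ is a coordinate projection. Passing from $f(y)$ to $f(\pi y)(-1)^{\eta_0\cdot y}$ moves the Fourier coefficient at $\eta$ to $\iota(\eta)$.

\begin{lemma}
For each $\eps>0$ there is $C_0\ge2$ with the following property. If $Z$ is a paired space and $C_0|Z|^{-1/2}\le\delta\le1/C_0$, then some $E\subset Z$ satisfies
$$|\widetilde{1_E}|\le\delta,\qquad(1-\eps)\delta^2\le|E|/|Z|\le\delta^2 .$$
\end{lemma}

\begin{proof}
The last inequality follows from the first, and it is enough to obtain $1-O(\eps)$ in place of $1-\eps$. Take $f$ of type (ii), with its set $E$, and a packing $(\iota_\omega,\pi_\omega)_{\omega\in\Omega}$ of $\Sigma$ which covers a fraction at least $1-\eps$ of $Y^t$. Regard $\Omega$ as a subset of some space and put
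$$E'=\{(\omega,x,x',y):\ \omega\in\Omega,\ (x,\pi_\omega y)\in E,\ x'=\iota_\omega(\ell(x))\},\qquad Q=q(x)+x'\cdot y.$$
Sum $(-1)^Q$ times a character over $E'$, and let $\eta$ be the frequency of $y$. For fixed $\omega$, the variable $x'$ is an affine function of $x$. So this part of the sum vanishes unless $\eta\in\iota_\omega(\Sigma)$, and has modulus at most $\alpha'=\alpha|X||Y|^t$. By disjointness, the whole sum has modulus at most $\alpha'$. By Parseval's identity,
$$|E'|\ge|\Omega||X||Y|^t\cdot|X||\Sigma|\,\alpha^2(1+\eps)^{-2}\ge(1-O(\eps))\alpha'^2 .$$
Write $Q(w)=w\cdot Dw$. The linear injection $w\mapsto(w,Dw)$ carries $E'$ into a paired space, and $u\cdot u'$ pulls back to $Q$.

Taking the product with a whole paired space of size $4^j$ multiplies $\alpha'$ by $2^j$ and $|E'|$ by $4^j$. Appending zero coordinates changes neither. Now let $\alpha_0$ run through a finite $\eps$-net of $[1,2]$. If $C_0$ is large, one of the finitely many sets $E'$ and some $j\ge0$ satisfy $(1-O(\eps))\delta|Z|^{1/2}\le2^j\alpha'\le\delta|Z|^{1/2}$, and the resulting set fits into $Z$.
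\end{proof}

\begin{lemma}
Let $k\ge2$, $L\ge1$ and $\eps>0$. There is a paired space $B$ with the following property. For any symmetric nonnegative $k\times k$ matrices $W_1,\dots,W_L$ there are functions $O_1,\dots,O_L$ from $B$ to the signed permutation matrices such that:

(i) $\sum_{\beta\in B}O_l(\beta)MO_l(\beta)^T$ is diagonal for every $M$ and $l$;

(ii) if $M_l$ are symmetric, $|M_l|\le W_l$ entrywise and $G_l=O_lM_lO_l^T$, then for all $\zeta$ and $i\ne j$
$$\sum_l|\tilde G_l(\zeta)_{ij}|\le(1+\eps)\sigma,\qquad\text{where }\ \sigma^2=\frac{1}{k(k-1)}\sum_l\|W_l\|_F^2 .$$
\end{lemma}

\begin{proof}
Again a factor $1+O(\eps)$ is enough. We first claim that for any positive vector $w=(w_1,\dots,w_N)$ there are spaces $\Omega,Y$, with $|\Omega||Y|$ a power of $4$, and functions $f_{\nu,\omega}:Y\to\{\pm1\}$ such that for all $\eta$
\begin{equation}\tag{4}
\sum_{\nu\le N}\sum_{\omega\in\Omega}w_\nu|\hat f_{\nu,\omega}(\eta)|\le(1+\eps)^2\|w\|_2\sqrt{|\Omega|/|Y|}.
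\end{equation}
Assume $\|w\|_2=1$. By \textbf{Lemma 1}, there are functions $f_\nu$ of type (i) with $\alpha=(1+\eps)^22^{-j}/w_\nu$. We can take the same $j$ for all $\nu$, because multiplication by $(-1)^{uu'}$ in two new variables halves $\alpha$. View the $f_\nu$ as functions on one space, and multiply them by distinct characters of further variables, so that their Fourier supports are disjoint. By Parseval's identity, the union $\Sigma$ of these supports has at most $4^j/(1+\eps)^2$ elements. Hence the packing gives $4^{-j}|Y|$ disjoint copies of $\Sigma$ in a large space $Y$. Index them by a space $\Omega$, and move every $f_\nu$ to every copy. At most one term in (4) is then nonzero, and the claim follows.

We may normalize $\sigma=1$ and round the entries of $W_l$ up to positive multiples of a small constant. This leaves finitely many tuples, and by (3) we are free to enlarge $B$. So it suffices to treat one tuple with positive entries.

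Choose a space $R$ of even dimension and permutations $\pi_r$ of $\{1,\dots,k\}$, $r\in R$, with no permutation used more than $(1+\eps)|R|/k!$ times. For a pair $p=(i,j)$ with $i<j$, apply (4) to $w_{l,r}=(W_l)_{\pi_ri,\pi_rj}$, noting that $\|w\|_2^2\le(1+\eps)|R|\sigma^2$. We obtain $\Omega_p$, $Y_p$ and functions $f^p_{l,r,\omega}$. Put
$$U=R\times\prod_p(\Omega_p\times Y_p),\qquad V=U\times U .$$
Let $u_p=(r,\omega_p,y_p)$ be the component of $u\in U$ in $U_p=R\times\Omega_p\times Y_p$, and let $\bar u_p$ be the rest of $u$. Choose a nondegenerate form $q_p$ on $U_p$ and a linear map $D_p:V\to V$ with
\begin{equation}\tag{5}
u\cdot u'+v\cdot D_pv=\bar u_p\cdot\bar u_p'+q_p(u_p').
\end{equation}
Let $B$ be the product of $V$, of a paired space with elements $(s_p,s_p')\in V\times V$ for each $p$, and of a paired space with elements $(e,e')\in\F_2^k\times\F_2^k$. Define $O_l$ so that $(O_lMO_l^T)_{ij}=d_{l,i}d_{l,j}M_{\pi_ri,\pi_rj}$, where
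$$d_{l,i}=(-1)^{e_i}\prod_{p=(i,j),\ j>i}f^p_{l,r,\omega_p}(y_p)(-1)^{s_p\cdot v}\prod_{p=(j,i),\ j<i}(-1)^{s_p'\cdot D_pv}.$$
Summation over $e$ proves (i).

For (ii), fix $\zeta$ and $p=(i,j)$, and use (3). The sum over $(e,e')$ gives a sign. For $p'\ne p$, the product $d_{l,i}d_{l,j}$ involves at most one of $s_{p'},s'_{p'}$, so the sum over these variables gives a character of $v$, up to sign. The sum over $(s_p,s_p')$ gives $\pm(-1)^{v\cdot D_pv}$ times a character. None of these characters depends on $l$.

By (5), the sum over $\bar u_p'$ now freezes $\bar u_p$, and the sum over $u'_p$ has modulus $|U_p|^{1/2}$. Once $\bar u_p$ is frozen, the functions $f^{p'}$ with $p'\ne p$ are signs depending only on $l$ and $r$. Thus, for some $\eta$ independent of $l$,
$$|\tilde G_l(\zeta)_{ij}|\le|U_p|^{-1/2}|Y_p|\sum_{r,\omega}w_{l,r}|\hat f^p_{l,r,\omega}(\eta)|.$$
Summing over $l$ and using (4), we get the bound $(1+\eps)^{5/2}\sigma$.
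\end{proof}

\section{Flat matrices with prescribed spectrum.}
We begin with two lemmas. The first is a reformulation of the standard computation for the $\mathbb Z_4$-Kerdock code; compare \cite{CCKS} and \cite{IMY}.

\begin{lemma}
Let $q=2^m$ with $m$ odd, and let $V$ be a paired space of size $q/2$. There are mutually orthogonal real symmetric projections $P_{v,1},P_{v,2}$, $v\in V$, of order $2q^2$ and rank $2(q-1)$, which have constant diagonal, annihilate the all-ones vector, and have the following property. If matrix valued functions $G_1,G_2$ on $V$ both have sum zero, then
$$\sum_{v}\big(P_{v,1}\otimes G_1(v)+P_{v,2}\otimes G_2(v)\big)$$
has zero diagonal, and each of its entries has modulus at most
$$\big(|\tilde G_1(\zeta)_{ij}|+|\tilde G_2(\zeta)_{ij}|\big)/(2q),$$
where $\zeta,i,j$ depend only on the position of the entry.
\end{lemma}

\begin{proof}
Identify $\F_q$ with $\F_2^m$ by a self-dual basis \cite{SeLe}, so that $\tr(xy)=x\cdot y$. Put $\psi(x)=(-1)^{\tr x}$ and $\rho(x)=\mathrm i^{|x|}$, where $|x|$ is the Hamming weight. Then
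$$\rho(x+y)=\rho(x)\rho(y)\psi(xy),\quad \bar\rho=\rho\psi,\quad\sum_x\rho(x)\psi(xy)=(1+\mathrm i)^m\bar\rho(y).$$
The vectors $\phi_{\gamma,x}(s,t)=q^{-1}\rho(sx)\psi((t+\gamma s)x)$, for $\gamma\in\F_q$ and $x\ne0$, are orthonormal and orthogonal to the constants on $\F_q^2$. Let $P_\gamma=\sum_{x\neq0}\phi_{\gamma,x}\phi_{\gamma,x}^*$. Its entry at $((s,t),(s',t'))$ does not depend on $\gamma$ if $s=s'$. If $s\ne s'$, the identity $\rho(sx)\bar\rho(s'x)=\rho((s+s')x)\psi((s'+\sqrt{ss'})x)$ shows that the entry is
$$q^{-2}\big((1+\mathrm i)^m\bar\rho(\gamma+\theta)-1\big),\qquad\theta=\frac{t+t'+s'+\sqrt{ss'}}{s+s'} .$$
Since $m$ is odd, $(1+\mathrm i)^m\bar\rho(\gamma+\theta)$ is $\sqrt{q/2}\,(1+\mathrm i)\bar\rho(\gamma)\psi(\gamma\theta)$ times a power of $\mathrm i$ independent of $\gamma$. The real and imaginary parts of $(1+\mathrm i)\bar\rho(\gamma)$ are $(-1)^{Q(\gamma)}$ and $(-1)^{Q(\gamma)+|\gamma|}$, where $Q(\gamma)=\sum_{i<j}\gamma_i\gamma_j$.

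Now regard $P_\gamma$ as a real projection of order $2q^2$. Up to a term independent of $\gamma$, each entry is either zero or $\pm q^{-2}\sqrt{q/2}\,(-1)^{Q(\gamma)}$ times a character of $\gamma$. The first case applies on the diagonal. The alternating form of $Q$ has matrix $J+I$, of rank $m-1$ over $\F_2$. Hence we can identify $\F_2^m$ with $V\times\F_2$ so that $Q$ differs from $u\cdot u'$ by a linear form. The terms independent of $\gamma$ cancel because $G_1,G_2$ have sum zero, and $q^{-2}\sqrt{q/2}\,|V|^{1/2}=1/(2q)$.
\end{proof}

\begin{lemma}
Let $P$ be an orthogonal projection of order $n\ge2$ and rank $N$, with diagonal entries at most $\kappa N$. Let $\mu\in\mathbb R^N$ have sum zero. Then there is a symmetric matrix $M=PMP$ with spectrum $\mu$ on the range of $P$ and with all entries $O(\kappa\|\mu\|_2\log n)$.
\end{lemma}

\begin{proof}
Choose a uniformly random orthonormal eigenbasis in the range of $P$. For $p$ in this range, $p^TMp$ has the law of $\|p\|^2\sum\mu_ig_i^2/\|g\|^2$, where $g$ is a standard Gaussian vector. This quotient is independent of $\|g\|^2$, whose mean is $N$. By hypercontractivity \cite[Theorem 5.10]{Jan}, the $L^r$ norm of $\sum\mu_ig_i^2$ is at most $\sqrt2\,r\|\mu\|_2$ for $r\ge2$. So that of $p^TMp$ is at most $\sqrt2\,r\|p\|^2\|\mu\|_2/N$. Take $r=2+3\log n$, apply Markov's inequality to all vectors $p=P(e_x\pm e_y)$, and polarize.
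\end{proof}

Fix $0<\eps<1/10$, and put $\|A\|_\eps=\max\{\max_{x,y}|a_{xy}|,\ \eps^{-1}\max_x|a_{xx}|\}$.

\vspace{2ex}
\textbf{Definition 1.} \textit{A list $\lambda\in\mathbb R^n$ is $T$-admissible if $\sum\lambda_i=0$, $\sum\lambda_i^2\le n$ and $\max|\lambda_i|\le T$. By $\Phi(n,T)$ we denote the least number such that every such list is the spectrum of a real symmetric $A$ with $\sqrt n\,\|A\|_\eps\le\Phi(n,T)$.}

\vspace{2ex}
The next lemma contains the main construction.

\begin{lemma}
Let $h\ge\eps^{-2}$, with $h+1$ a power of $2$. Let $n\ge n_0(\eps,h)$ and $T\le n^{1/4}/\log^6n$. Every $T$-admissible $\lambda\in\mathbb R^n$ is the spectrum of a real symmetric $A$ such that, for some $n^*\in[n/(3h),n/h]$,
$$\sqrt n\,\|A\|_\eps\le1+C\eps+Ch^{-1/2}\Phi(n^*,T).$$
Moreover, one prescribed member of $\lambda$ has a unit eigenvector whose coordinates differ from $n^{-1/2}$ by at most $C\eps n^{-1/2}$. The constant $C$ is absolute.
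\end{lemma}

\begin{proof}
The constants in $O(\eps)$ are absolute. All other implied constants may depend on $\eps$ and $h$.

\vspace{1ex}
\textit{Step 1. Parameters.} Put $L=2h$. Hadamard matrices exist in all orders $2^i12^j$, and the ratio of consecutive such numbers tends to $1$. So there are a bounded Hadamard order $k\ge1/\eps$ and an odd power $q$ of $2$ such that $n_1=2kq^2$ satisfies $h+\frac12\le n/n_1\le h+1$. With $C_0$ from \textbf{Lemma 2}, put
$$\tau=\eps\sqrt{k/L},\qquad\Lambda=2\max(C_0,1/\eps)\sqrt{kL}.$$
Replacing $(k,q)$ by $(16k,q/4)$ preserves $n_1$ and $\Lambda/\tau$. Repeating this produces as many disjoint intervals $(\tau,\Lambda]$ as we wish. Since $\sum\lambda_i^2\le n$, we can therefore choose a bounded $k$ for which
\begin{equation}\tag{6}
\Lambda^2\,\#\{i:\tau<|\lambda_i|\le\Lambda\}\le\eps n .
\end{equation}
Put
$$\eta=\frac1n\sum_{|\lambda_i|>\tau}\lambda_i^2,\qquad\Theta^2=\frac{\eta+2\eps}{(1-\eps)^3}\,kL\le2kL .$$
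Write the paired space of size $q/2$ as $V=(X\times X)\times B\times Z$, where $B$ is given by \textbf{Lemma 3} and $|X|\asymp\log^5n$. Then $|Z|^{1/2}\asymp n^{1/4}/\log^5n$.

Split $\lambda$ into $L$ \emph{main} lists of length $n_2=kq(q-1)$, $h$ \emph{short} lists of length $2kq$, and one \emph{last} list of length $n^*=n-hn_1\in[n_1/2,n_1]$. We do this by successively removing evenly spaced members of the sorted list. By one exchange, we put the prescribed member into the first short list. In every interval, each list then has its proportional share of members up to $O(1)$. Hence each list has sum $O(T)$, and by (6) each main list $\mu$ satisfies
\begin{equation}\tag{7}
\sum_{|\mu_i|>\tau}\max(\mu_i^2,\Lambda^2)\le(\eta+\eps+o(1))n_2,\qquad\sum_{|\mu_i|\le\tau}\mu_i^2\le(1-\eta+o(1))n_2 .
\end{equation}

\textit{Step 2. Large eigenvalues.} Put $N=n_2/(k|X|)=2(q-1)|X||B||Z|$. We divide each main list into clusters. As long as a member greater than $\tau$ remains, let $\theta$ be the maximum of $\Lambda$ and the largest remaining member. Take the set $E\subset Z$ given by \textbf{Lemma 2} for $\delta=\Theta/\theta$, which lies in the allowed range. Remove the $N|E|/|Z|$ largest remaining members, and call them an \emph{outer} cluster. Then do the same at the negative end.

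By (7), at least half of the list lies in $[-\tau,\tau]$, while $N=o(n)$. So the two processes do not meet, and the members of an outer cluster have modulus at most its $\theta$.

Only $O(\log n)$ clusters are last on their side or are followed by a value of $\theta$ below $(1-\eps)\theta$. Every other outer cluster contributes at least $(1-\eps)^3\Theta^2N$ to the first sum in (7). Thus the number of outer clusters of a main list is at most
$$\frac{\eta+\eps+o(1)}{\eta+2\eps}\cdot\frac{|X|}L+O(\log n)\le\frac{|X|}L .$$
We can therefore label the outer clusters of all main lists by distinct elements of $X$. If $x$ labels a cluster of the $l$-th list, let $E_{l,x}$ be its set and $\nu_{l,x}$ its mean. Otherwise let $E_{l,x}=\emptyset$ and $\nu_{l,x}=0$. The moduli of the members removed from one list have sum at most
\begin{equation}\tag{8}
\frac{|X|}L\cdot\frac{N\Theta^2}{\Lambda}\le\frac{2n_2}\Lambda\le\frac{\tau n_2}k .
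\end{equation}

\textit{Step 3. Small eigenvalues.} The rest of the $l$-th list lies in $[-\tau,\tau]$. Sort it and cut it into consecutive \emph{inner} clusters, indexed lexicographically by $(i,x)\in\{1,\dots,k\}\times X$. Their sizes are $N(1-|E_{l,x}|/|Z|)$ for $i=1$ and $N$ for $i>1$. Denote their means by $\mu_{l,x,i}$. Let $H$ be an orthogonal matrix with entries $\pm k^{-1/2}$ and positive first column, and put
$$R_{l,x}=H\diag(\mu_{l,x,1},\dots,\mu_{l,x,k})H^T.$$
For each $i>1$, the clusters $(i,x)$, $x\in X$, form a block of $n_2/k$ consecutive members, and $\mu_{l,x,i}$ lies in the range of that block. The functions $t$ and $t^2$ have variation $2\tau$ and $2\tau^2$ on $[-\tau,\tau]$. We compare $\mu_{l,x,i}$ and its square with the block averages, and bound the terms with $i=1$ trivially. By (7) and (8), this gives
\begin{equation}\tag{9}
|\tr R_{l,x}|\le6\tau,\qquad\|R_{l,x}\|_F^2\le k(1-\eta+o(1))+3\tau^2\le k(1-\eta+\eps).
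\end{equation}

The \emph{deviation} of a cluster is its Euclidean norm after subtracting its mean. It is at most the diameter times $\sqrt N$ for an inner cluster, and at most the diameter times $\Theta\sqrt N/\theta$ for an outer one. So the deviations in one main list have sum at most
\begin{equation}\tag{10}
2\tau\sqrt N+\Theta\sqrt N\int_{-T}^T\frac{dt}{\max(|t|,\Lambda)}=O\big(\sqrt n\,\log^{-3/2}n\big).
\end{equation}

\textit{Step 4. Flattening.} Define
$$M_l(x,z)=R_{l,x}+(\nu_{l,x}-\mu_{l,x,1})1_{E_{l,x}}(z)\,J/k .$$
This matrix has constant diagonal. It has the same eigenvalues as $R_{l,x}$, except that $\nu_{l,x}$ replaces $\mu_{l,x,1}$ when $z\in E_{l,x}$. Its twisted transform in $z$ has the form $\pm R_{l,x}+t_lJ/k$. For fixed $x$, the set $E_{l,x}$ is nonempty for at most one $l$. For that index $|t_l|\le(\theta+\tau)\Theta/\theta\le(1+\eps)\Theta$, and for the others $t_l=0$.

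Let $W_{l,x}$ be the entrywise modulus of $R_{l,x}$, plus $(1+\eps)\Theta J/k$ if $E_{l,x}\neq\emptyset$. By (9) and $L\ge\eps^{-2}$,
$$\sum_l\|W_{l,x}\|_F^2\le kL(1-\eta+\eps)+2(1+\eps)\Theta\sqrt{2k}+(1+\eps)^2\Theta^2\le(1+O(\eps))kL .$$
For each $x$, take the functions $O_{l,x}$ of \textbf{Lemma 3} for these weights, and put
$$G_l(x,x',\beta,z)=O_{l,x}(\beta)M_l(x,z)O_{l,x}(\beta)^T .$$
We claim that for all $\zeta,i,j$
\begin{equation}\tag{11}
\sum_{l=1}^L|\tilde G_l(\zeta)_{ij}|\le(1+O(\eps))\sqrt{L/k}.
\end{equation}
Indeed, the sum over $x'$ freezes $x$, and we then transform in $z$ and finally in $\beta$. For $i\ne j$, (11) follows from \textbf{Lemma 3}. For $i=j$, the entries do not depend on $\beta$, and by (9) the sum is at most $6L\tau/k+(1+\eps)\Theta/k$, which gives (11) again.

By \textbf{Lemma 3}(i), the average of $G_l$ is $m_lI$, where $m_l=O(T/n)$ is the mean of the $l$-th list. Put
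$$A_t=\sum_v\big(P_{v,1}\otimes G_{2t-1}(v)+P_{v,2}\otimes G_{2t}(v)\big),\qquad1\le t\le h .$$
Replacing each $G_l$ by $G_l-m_lI$ changes $A_t$ by $O(T/n)$ in operator norm. So \textbf{Lemma 4} and (11) give, for all $1\le\omega,\omega'\le n_1$,
\begin{equation}\tag{12}
\sum_{t=1}^h|(A_t)_{\omega\omega'}|\le(1+O(\eps))\sqrt{h/n_1},\qquad\sum_{t=1}^h|(A_t)_{\omega\omega}|=o(n^{-1/2}).
\end{equation}

\textit{Step 5. Exact eigenvalues.} To each cluster corresponds a sum of projections $P_{v,s}\otimes\phi\phi^T$, where $\phi$ is the relevant column of $O_{l,x}(\beta)H$. Its rank equals the size of the cluster, and $A_t$ acts on its range as the mean of the cluster. These ranges are mutually orthogonal, and \textbf{Lemma 5} applies to each with $\kappa=O(1/n)$. We use it to replace the mean by the actual members of the cluster. By (10), the total change in any entry is $o(n^{-1/2})$.

The projection onto the complement of these ranges has rank $2kq$ and diagonal $1/q$, and it fixes the all-ones vector. On this complement we place the $t$-th short list. One member, the prescribed one if $t=1$, is assigned to the all-ones vector. The others have mean $O(T/q)$ and deviation $O(T\sqrt q)$, and we use \textbf{Lemma 5} once more. The entries change by $O(T\sqrt q\,n^{-1}\log n)=o(n^{-1/2})$. Thus (12) still holds, and $A_1,\dots,A_h$ together have exactly the eigenvalues in the main and short lists.

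\vspace{1ex}
\textit{Step 6. Mixing.} After centering and division by $2$, the last list is $T$-admissible. So it is the spectrum of a matrix $A_{h+1}$ of order $n^*$ with
$$\|A_{h+1}\|_\eps\le2\Phi(n^*,T)/\sqrt{n^*}+o(n^{-1/2}).$$
Let $\left[\begin{smallmatrix}\alpha&u^T\\w&D\end{smallmatrix}\right]$ be a Hadamard matrix of order $h+1$, scaled to be orthogonal. Then $D+wu^T/(1-\alpha)$ is orthogonal of order $h$ \cite[Lemma 3]{AJM}. The entries of both matrices have modulus $(1+O(\eps))h^{-1/2}$. Changing signs of rows, we make their first columns positive.

Group the coordinates of $A_1\oplus\dots\oplus A_{h+1}$ by their position $\omega$ inside the summands. Each group has $h$ or $h+1$ elements. As in the construction of Steiner frames \cite{FMT}, we apply to each group the above orthogonal matrix $U_\omega$ of the right order. The resulting matrix $A$ has spectrum $\lambda$, and its entries are
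$$\sum_t(U_\omega)_{it}(A_t)_{\omega\omega'}(U_{\omega'})_{jt}.$$
The bound on $\|A\|_\eps$ now follows from (12) and $n=(1+O(\eps))hn_1$. The all-ones eigenvector of $A_1$, once normalized, becomes the vector with coordinates $(U_\omega)_{i1}/\sqrt{n_1}$, as required.
\end{proof}

We can now prove the main result.

\begin{theorem}
Let $\eps>0$ and $n\ge n_0(\eps)$. Let $\lambda\in\mathbb R^n$ satisfy
$$\sum\lambda_i=0,\qquad\sum\lambda_i^2\le n^2,\qquad\max|\lambda_i|\le n^{3/4}/\log^7n .$$
Then $\lambda$ is the spectrum of a real symmetric matrix $A$ with $|a_{xy}|\le1+\eps$ and $|a_{xx}|\le\eps$ for all $x,y$. Moreover, one prescribed member of $\lambda$ has a unit eigenvector whose coordinates differ from $n^{-1/2}$ by at most $\eps n^{-1/2}$.
\end{theorem}

\begin{proof}
The list $\lambda/\sqrt n$ is $T$-admissible for $T=n^{1/4}/\log^7n$. Choose $h$ in \textbf{Lemma 6} so large that $\gamma=Ch^{-1/2}\le\min(\eps,(3h)^{-1/3})$. With this $T$, the lemma applies to every order between $n/\log^4n$ and $n$. Apply it repeatedly until, after $t$ steps, we reach an order $n'<n/\log^4n$. Since $n'\ge n(3h)^{-t}$, we have $\gamma^t\le\log^{-4/3}n$. Also $\Phi(n',T)=O(\log n)$, by \textbf{Lemma 5} with $P=I$. Hence $\lambda$ is the spectrum of a matrix with
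$$\|A\|_\eps\le\frac{1+C\eps}{1-\gamma}+O(\log^{-1/3}n)\le1+O(\eps).$$
The eigenvector comes from the first application of the lemma. It remains to rescale $\eps$.
\end{proof}

\section{The spectra of matrices from $S_n[a,b]$.}
From now on $a<b$ are fixed, $c=(a+b)/2$ and $r=(b-a)/2$.

\begin{theorem}
Let $0<\eps<1$ and $n\ge n_0(a,b,\eps)$. Suppose that real numbers $\lambda_0,\lambda_1,\dots,\lambda_{n-1}$ satisfy $|\lambda_i|\le n^{3/4}/\log^8n$ for $i\ge1$, and
\begin{equation}\tag{13}
|\lambda_0-cn|+\max\Big\{\Big|\sum_{i\ge1}\lambda_i\Big|,\ \Big(\sum_{i\ge1}\lambda_i^2\Big)^{1/2}\Big\}\le(1-\eps)rn .
\end{equation}
Then they form the spectrum of a matrix from $S_n[a,b]$.
\end{theorem}

\begin{proof}
Let $m$ be the mean of $\lambda_1,\dots,\lambda_{n-1}$, and let $\rho=(1-\eps/2)r-|\lambda_0/n-c|$. Then $\rho\ge\eps r/2$, and $|m|\le\rho$ for large $n$. Apply \textbf{Theorem 7}, with a small $\eps'$, to the list consisting of $0$ and the numbers $(\lambda_i-m)/\rho$, $i\ge1$. We get a matrix $X$ and a unit vector $v$ with $Xv=0$ and $v_x=(1+O(\eps'))n^{-1/2}$. The matrix
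$$A=\rho X+mI+(\lambda_0-m)vv^T$$
has the required spectrum. Its entries differ from $c$ by at most $\rho+|\lambda_0/n-c|+O(\eps')+O(1/n)$, which is less than $r$ for small $\eps'$.
\end{proof}

For $[a,b]=[-1,1]$ we may take any member of the list as $\lambda_0$, and we obtain the statement from the introduction.

If $\lambda_0=cn+o(n)$ and the other eigenvalues are $o(n)$, then (13) with $1+o(1)$ in place of $1-\eps$ is also necessary. Indeed, $|\tr A-cn|\le rn$. Also $c\tr(AJ)\le c^2n^2+o(n^2)$, and therefore
$$r^2n^2\ge\|A-cJ\|_F^2\ge\sum_{i\ge1}\lambda_i^2-o(n^2).$$
For other values of $\lambda_0$ we do not claim that (13) is sharp. We now show that the logarithm in \textbf{Theorem 8} cannot simply be omitted.

\vspace{2ex}
\textit{Example 1.} Let $d=\lfloor\sqrt n\rfloor$ and $\theta=\frac45n/\sqrt d$. Take $d$ copies of $\theta(1-d/n)$ and $n-d$ copies of $-\theta d/n$. For large $n$, this list has sum zero, norm at most $\frac45n$ and members of modulus at most $n^{3/4}$. Suppose that it is the spectrum of $A\in S_n[-1,1]$.

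Then $A=\theta(P-\frac dnI)$ for a projection $P$ of rank $d$. Thus $P_{xx}=(1+o(1))d/n$, and $|P_{xy}|\le1/\theta$ for $x\ne y$. Hence
$$\sum_{x,y}P_{xy}^4\le(1+o(1))\frac{d^4}{n^3}+\frac d{\theta^2}=\Big(\frac{41}{16}+o(1)\Big)\frac1n .$$
On the other hand, $P$ is the Gram matrix of vectors $p_x\in\mathbb R^d$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The Cauchy--Schwarz inequality for $\sum_xp_x^{\otimes4}$ and $\mathbb E\,g^{\otimes4}$ gives the classical bound of Sidelnikov,
$$\sum_{x,y}P_{xy}^4\ge\frac3{d(d+2)}\Big(\sum_xP_{xx}^2\Big)^2=\frac{3+o(1)}n .$$
This is a contradiction for large $n$.

\section{The maximal higher spreads and eigenvalues on $S_n[a,b]$.}
The upper bounds below are known in substance (see \cite{BLL} and \cite{WoSt}). What \textbf{Theorem 8} adds is that they are asymptotically attained throughout the stated ranges.

\begin{corollary}
(i) As $\min(i,j)\to\infty$, uniformly in $n\ge i+j$,
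$$\max_{A\in S_n[a,b]}s_{i,j}(A)=(1+o(1))\,\frac{b-a}2\,n\sqrt{\frac1i+\frac1j},$$
and every maximizer is at Frobenius distance $o(n)$ from an extreme point of $S_n[a,b]$.

(ii) As $j\to\infty$, uniformly in $n$ such that $n-j\ge\sqrt n\log^{17}n$,
$$\max_{A\in S_n[a,b]}\lambda_j(A)=(1+o(1))\,\frac{b-a}2\sqrt{\frac{n(n-j)}j}.$$
\end{corollary}

\begin{proof}
Write $A=cJ+rX$ with $X\in S_n[-1,1]$. Interlacing and the Cauchy--Schwarz inequality give
\begin{gather*}
s_{i,j}(A)\le r\,s_{i-1,j-1}(X)\le r\|X\|_F\sqrt{\frac1{i-1}+\frac1{j-1}},\\
\lambda_j(A)\le r\lambda_{j-1}(X)\le r\Big(1+\sqrt{\frac{n(n-j+1)}{j-1}}\Big).
\end{gather*}
For the lower bounds, fix $0<\rho<r$ and a large integer $K$.

(i) Replacing $A$ by $-A$ if necessary, assume $i\le j$. Put $j'=\min(j,Ki)$, $t=\lfloor n/(i+j')\rfloor$ and $n'=\lfloor n/t\rfloor$. Then $i+j'\le n'\le2(i+j')$ and $tn'=(1-o(1))n$. Consider the list of length $n'$ which consists of $i$ copies of $x$, $j'$ copies of $-y$, and zeros, where
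$$x=\rho n'\sqrt{\frac{j'}{i(i+j')}},\qquad y=\rho n'\sqrt{\frac i{j'(i+j')}} .$$
It has sum zero and norm $\rho n'$, and $x,y=O(\sqrt{n'})$. Add $cn'$ to one copy of $x$ if $c\ge0$, and to one copy of $-y$ otherwise. By \textbf{Theorem 8}, the result is the spectrum of some $A'\in S_{n'}[a,b]$.

Repeat each row and column of $A'$ at least $t$ times to obtain $A\in S_n[a,b]$. This matrix contains $A'\otimes J$, with $J$ of order $t$, as a principal submatrix, and it has exactly $i$ positive eigenvalues. Hence $\lambda_i(A)\ge tx$. Also $\lambda_{n+1-j}(A)\le-ty$ if $j'=j$, and $\lambda_{n+1-j}(A)\le0$ in any case. It follows that
$$s_{i,j}(A)\ge(1-o(1))\frac K{K+1}\,\rho n\sqrt{\frac1i+\frac1j}.$$
Letting $\rho\to r$ and $K\to\infty$ proves the formula. A maximizer must then have $\|X\|_F=(1-o(1))n$, so $\sum_{u,v}(1-|X_{uv}|)^2\le n^2-\|X\|_F^2=o(n^2)$.

(ii) If $j\le n/(K+1)$, the construction above for the pair $(j,Kj)$ gives
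$$\lambda_j(A)\ge(1-o(1))\rho n\sqrt{K/((K+1)j)}.$$
Otherwise take $j$ copies of $\rho\sqrt{n(n-j)/j}$ and $n-j$ copies of $-\rho\sqrt{nj/(n-j)}$. These numbers are $o(n^{3/4}/\log^8n)$. Add $cn$ to one of them as before, and apply \textbf{Theorem 8}. Again let $\rho\to r$ and $K\to\infty$.
\end{proof}

Part (ii), applied to $[-b,-a]$, also gives the minimum of $\lambda_{n+1-j}$ on $S_n[a,b]$. The last assertion of (i) is an asymptotic counterpart, for higher spreads, of the theorem in \cite{Bib}. For fixed $i$ and $j$ the relevant eigenvalues have order $n$, and our results do not apply; in particular they do not bear on the conjecture of Fallat and Xing \cite{FaXi}. Between \textbf{Theorem 7} and \textit{Example 1} there remains a logarithmic gap, which we expect can be closed as follows.

\vspace{2ex}
\textbf{Conjecture.} \textit{Theorem 7 holds with $\delta n^{3/4}$ in place of $n^{3/4}/\log^7n$, for some $\delta=\delta(\eps)>0$.}

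\end{document}
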